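# A Tree Policy with a Near-Optimal Error Exponent under Unknown Reward Support and Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how to spend a fixed number of rollouts to select the best root action in a stochastic search tree. The transition probabilities, the reward distributions, their variances and their support are all unknown. We give a polynomial-time tree policy with no tuning parameter whose probability of false selection decays exponentially. Up to a logarithmic factor, its exponent is at least the reciprocal of an explicit complexity that extends the Optimal Computing Budget Allocation (OCBA) formula to trees. The exponent has no additional dependence on the horizon or the number of states. Outside an explicit regime dominated by rare transitions, we prove a matching local lower bound around each individual problem. We also show that the logarithmic factor is necessary, up to one iterated logarithm.

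## I. Introduction

Monte Carlo Tree Search (MCTS) chooses the first action of a sequential decision problem by simulating trajectories, called rollouts. A tree policy decides where the rollouts go. When simulated rewards are not actually collected, the natural measure of a tree policy is the probability that its final choice is correct.

Li, Fu and Xu [1] argued that regret-minimizing tree policies such as UCT [2] are poorly suited to this goal. They asked for a policy that uses a limited budget optimally, handles random transitions, and needs no prior bound on the rewards. Their proposal applies the OCBA rule [3] at every node. Their analysis treats the returns as normal and bounds a posterior probability in terms of the observed sample means. They left open an $(\epsilon,\delta)$ sample complexity bound and a batched version of the method.

The actual error probability can behave quite differently from the posterior one. Even with a single stage, sequential OCBA with estimated variances need not converge exponentially [4]. With tied inferior means, consistent procedures that track the rate-optimal allocation have exponent zero [5]. The problem posed in [1] therefore calls for a different algorithm.

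Ranking-and-selection and variance-driven tree policies were developed further in [6]–[8]. Feldman and Domshlak [9] proved exponential convergence with worst-case constants. Li, Nguyen and Jun [10] obtained gap-dependent fixed-budget bounds for max–min trees of depth two. Variance-adaptive fixed-budget methods exist for one stage [11]–[13]. To our knowledge, none of these works determines the instance-dependent exponent for stochastic trees.

More is known at fixed confidence [14]–[18]. The closest work is PEDEL, by Wagenmaker and Jamieson [16], which Al-Marjani, Tirinzoni and Kaufmann [17] showed to be nearly instance-optimal for finding a whole policy. It assumes a known reward range, its bound carries a factor $H^4$ in place of the variances, and it enumerates all policies. Kone and Jamieson [18] attain asymptotic optimality for unit-variance normal rewards. These methods rely on confidence intervals, which are unavailable when nothing is known about the support.

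This paper makes the following contributions.

1. We define a complexity $\mathcal C(\epsilon)$ for any stochastic tree. It is the sum of a variance term, which generalizes OCBA, and a coverage term, which pays for rare large rewards.
2. We give a tree policy that takes only the tree and the budget $N$ as input. For all $\epsilon$ simultaneously, it selects an $\epsilon$-optimal action with error exponent of order $1/\mathcal C(\epsilon)$, up to a logarithmic factor. It uses at most $1+\log_2N$ batches.
3. We prove that $\mathcal C$ is the local minimax complexity around each problem, unless rare transitions dominate it, and that the logarithmic factor is nearly the smallest possible.
4. We show that the guarantee can hold at every node at once, at the cost of a factor equal to the horizon.

**Remark 1.** Several ingredients come from earlier work. Gap-weighted designs solved in phases appear in [16], [19], and variance-based sampling in trees appears in [20]. Lemma 3 is a self-bounding total-variance argument in the style of [21], [22]. The lower bounds use changes of measure as in [23], [24]. The main new step is Lemma 4. It shows that an estimate accurate at one scale determines a near-optimal allocation for the next, even if many individual variances and transition probabilities are badly estimated.

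Section II states the problem and Section III gives the algorithm. Section IV presents the results, Section V works out examples, and Section VI concludes. Proofs are in the appendices.

## II. Problem formulation

We are given a finite tree in which state nodes $x$ alternate with state-action nodes $z=(x,a)$. The root is $x_0$, and $x_z$ denotes the state of $z$. Each state has at most $A$ actions, and each path contains at most $H$ actions. Each $z$ has a finite list of possible successor states, some of which may have probability zero. Any finite Markov decision process with finite horizon takes this form once states are identified with histories.

Sampling $z$ returns an independent copy of a pair $(R,Y)$, consisting of a reward and a successor. The two may be dependent. The laws of these pairs form the unknown *model* $M$. Write $P_z$ for the law of $Y$, and $p(z)$ for the product of the transition probabilities on the path from $x_0$ to $z$. A procedure makes at most $N$ rollouts from $x_0$ and returns a root action $\hat a$.

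The *range* $B$ of the model is the smallest number with the following property. If $z_1,y_1,\dots,z_k,y_k$ is a downward path and each $(r_i,y_i)$ lies in the support of the law at $z_i$, then $|r_1+\dots+r_k|\le B$. We assume $0<B<\infty$. The procedure knows no bound on $B$.

Let $V=0$ at terminal states, and define

$$Q(z)=\mathbb E_z[R+V(Y)],\qquad V(x)=\max_aQ(x,a),\qquad g(z)=V(x_z)-Q(z).$$

The noise at $z$ is $\xi=R+V(Y)-Q(z)$, with variance $\sigma^2(z)$. Note that $|\xi|\le2B$ and $\sigma\le B$. When the best root action is unique, $\Delta$ denotes the smallest positive gap at the root.

We identify a deterministic policy $\pi$ with the set of state-action nodes to which it can lead in the given tree. Its value function is $V^\pi$, and $J_\pi=V^\pi(x_0)$. Its gap, and the smallest gap of a policy through $z$, are

$$\Delta_\pi=V(x_0)-J_\pi=\sum_{z\in\pi}p(z)g(z),\qquad e(z)=\min_{\pi\ni z}\Delta_\pi=\sum_{z'\preceq z}p(z')g(z').$$

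Here $z'\preceq z$ means that $z'$ is $z$ or an ancestor of $z$. Let $W$ be the largest number of states, including terminal ones, to which one policy can lead.

An *allocation* is a nonnegative function $n$ on state-action nodes such that $\sum_an(y,a)\le n(z)$ for every successor $y$ of $z$. Its size is $|n|=\sum_an(x_0,a)$. One may think of $n(z)$ rollouts as committed to the actions leading to $z$, of which a fraction $p(z)$ arrive. With the convention $0/0=0$, put

$$v_\pi(n)=\sum_{z\in\pi}\frac{p(z)\sigma^2(z)}{n(z)}.$$

For a scale $s>0$, define

$$\mathcal V(s)=\min\{|n|:\ v_\pi(n)\le(\Delta_\pi+s)^2\text{ for all }\pi\},\tag{1}$$

$$\mathcal K(s)=\min\{|n|:\ n(z)\ge1/(e(z)+s)\text{ for all }z\},\tag{2}$$

$$\mathcal C(s)=\mathcal V(s)+B\,\mathcal K(s).$$

The function $\mathcal C$ is nonincreasing. It satisfies $\mathcal C(s)\ge B/s$, and $\mathcal C(s/t)\le t^2\mathcal C(s)$ for $t\ge1$.

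Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\lesssim$ hides such a constant. A hat marks a quantity computed in a model $\hat M$.

## III. Algorithm description

Programs (1) and (2) do not involve $B$. The algorithm solves them separately and divides each batch between the two solutions, so it never needs to know their relative weight.

### A. Coverage allocation

The pointwise smallest solution of (2) is given by the backward recursion

$$k_s(z)=\max\Big\{\frac1{e(z)+s},\ \max_y\sum_ak_s(y,a)\Big\},\tag{3}$$

where $y$ ranges over the successors of $z$. Let $k^0$ solve the same recursion with $1$ in place of $1/(e(z)+s)$. It depends only on the tree.

### B. Variance allocation

Program (1) has one constraint per policy. We replace it by a convex program of polynomial size. Let $u$ range over $s,2s,4s,\dots$, stopping at the first value that is at least $\max_\pi\Delta_\pi$. Minimize $|n|$ over allocations $n$ and real variables $U_u(x)$, with $U_u=0$ at terminal states, subject to

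$$U_u(x_0)\le u^2,\qquad U_u(x_z)\ge\frac{p(z)\sigma^2(z)}{n(z)}-u\,p(z)g(z)+\sum_yU_u(y)\quad\text{whenever }e(z)\le u.\tag{4}$$

**Lemma 1.** *An optimal solution $n$ of (4) satisfies $|n|\le9\mathcal V(s)$ and $v_\pi(n)\le8(\Delta_\pi+s)^2$ for every $\pi$.*

A solution within a constant factor of the optimum is sufficient for all results below.

### C. The tree policy

To *follow* a positive allocation $w$ is to choose action $a$ at state $x$ with probability proportional to $w(x,a)$. The *empirical model* of a batch uses the empirical law of $(R,Y)$ at each node sampled in that batch. At an unsampled node, it gives reward zero and moves to an extra terminal state.

Set

$$\omega_j=\frac1{\log_2(j+2)}-\frac1{\log_2(j+3)},\qquad m_j=\lfloor\omega_jN\rfloor,\qquad j\ge0.$$

The weights sum to one, so the budget is respected.

**Algorithm 1.**

1. Make $m_0$ rollouts following $w_0=k^0$. Let $\hat M_0$ be their empirical model and let $b$ be its range. If $b=0$, return any action. Otherwise set $s_j=8b\,2^{-j}$, and let $S_0$ contain all root actions.
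2. For $j=1,2,\dots$, as long as $j\le\log_2N$ and $m_j\ge1$:
   - In the model $\hat M_{j-1}$ and at scale $s_{j-1}$, compute $k$ from (3) and $n$ from (4).
   - Set $w_j=k/|k|+n/|n|$, omitting the second term if $n=0$.
   - Make $m_j$ rollouts following $w_j$. Let $\hat M_j$ be their empirical model, with optimal action values $\hat Q_j$.
   - Set $S_j=\{a\in S_{j-1}:\hat Q_j(x_0,a)\ge\max_{a'\in S_{j-1}}\hat Q_j(x_0,a')-s_j\}$.
3. Return any surviving action.

The rollouts of a batch can run in parallel. The computation is polynomial in the size of the tree and the data.

## IV. Analysis of the tree policy

### A. Exploration-exploitation balance

Program (1) makes the standard error of each policy proportional to its gap. It sends rollouts to nodes that are noisy, likely to be reached, and part of a competitive policy. Program (2) keeps sampling competitive nodes even when they appear noiseless, because such a node may hide a rare outcome that changes the decision.

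### B. Convergence analysis

For $0<\epsilon\le2B$, write

$$L=\log_2(8B/\epsilon),\qquad \ell=L(\log_2L)^2.$$

**Theorem 1 (Error bound).** *For every model, every budget $N$ and every $\epsilon\in(0,2B]$, Algorithm 1 satisfies*

$$\mathbb P\big(Q(x_0,\hat a)\le V(x_0)-\epsilon\big)\le3L\exp\Big(CW\log(2A)-\frac{cN}{\ell\,\mathcal C(\epsilon)}\Big).\tag{5}$$

Taking $\epsilon=\Delta$ bounds the probability of false selection. Ties below the root are allowed, and for general $\epsilon$ so are ties at the root. The theorem also shows that the algorithm is $(\epsilon,\delta)$-correct, without being told $\epsilon$ or $\delta$, as soon as

$$N\ge C\,\ell\,\mathcal C(\epsilon)\big(\log(L/\delta)+W\log(2A)\big).\tag{6}$$

When each action has one successor, $W\le H+1$.

**Remark 2.** Suppose independent symmetric noise of finite variance, for example normal noise, is added to the bounded rewards. Let each noise term exceed $\tau$ in absolute value with probability at most $\delta/(NH)$. With probability at least $1-\delta$, the run coincides with one in which the noise is clipped at $\pm\tau$. Clipping preserves the means and does not increase the variances. Thus (6), with $B+H\tau$ in place of $B$, gives error at most $2\delta$. The algorithm does not need to know $\tau$.

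The tree policy of [1] aims at correct selection at every node. This can be achieved as well.

**Corollary 1 (All nodes at once).** *There is a tree policy, requiring no budget as input, with the following property. For every nonterminal state $x$, every $n$ and every $\epsilon$, consider the event that $x$ is visited $n$ times and that its recommendation after the $n$th visit has gap at least $\epsilon$. Its probability is at most $e^{-n/(8H)}$ plus the right side of (5), evaluated for the subtree at $x$ with $N=n/(8H)$.*

### C. Performance lower bound

Suppose the root has at least two actions and the best one is unique. Call $z$ *rare* if $p(z)<(e(z)+\Delta)/(4B)$. The cost of covering the rare nodes is

$$\mathcal R=\min\{|n|:\ n(z)\ge B/(e(z)+\Delta)\text{ for all rare }z\}.$$

**Theorem 2 (Local optimality).** *There is an absolute constant $C_0$ with the following property. Let $M$ satisfy $\mathcal C(\Delta)\ge C_0\mathcal R$. For every budget $N$ and every procedure, including one designed with knowledge of $M$, there is a model $M'$ on which*

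$$\mathbb P_{M'}(\text{false selection})\ge\tfrac14\exp\big(-CN/\mathcal C(\Delta)\big).$$

*This model is a neighbor of $M$ in the following sense.*

1. *It differs from $M$ at most on the nodes of one policy and by a shift of $2\Delta$ in the reward of one root action.*
2. *Its range is at most $33B$, and its best root action is unique, with gap $\Delta'\ge\Delta$.*
3. *It satisfies $|J'_\pi-J_\pi|\le\Delta_\pi/16+C\Delta'$ for every $\pi$, and $\mathcal C_{M'}(\Delta')\le C\,\mathcal C(\Delta)$.*

By Theorem 1, Algorithm 1 has exponent at least $c/(\ell\,\mathcal C(\Delta))$ uniformly over these neighbors. The best exponent attainable uniformly over them therefore lies between $c/(\ell\,\mathcal C(\Delta))$ and $C/\mathcal C(\Delta)$.

The hypothesis of Theorem 2 holds in each of the following cases.

- Each action has one successor. Then no node is rare.
- The variance term dominates, in the sense that $\mathcal V(\Delta)\ge C_0B\mathcal K(\Delta)$.
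- All listed transitions have positive probability, and $B/\Delta$ exceeds a threshold that depends only on the transitions and the tree. Indeed, $B/(e(z)+\Delta)<1/(4p(z))$ at rare nodes, whereas $\mathcal C(\Delta)\ge B/\Delta$.

It remains to account for the factor $\ell$.

**Theorem 3 (Price of adaptation).** *Let $\varphi$ be a positive function. Suppose that, on every one-stage model with a unique best action, a procedure satisfies*

$$\liminf_{N\to\infty}-\frac1N\log\mathbb P(\text{false selection})\ge\frac1{\varphi(\log_2(8B/\Delta))\,\mathcal C(\Delta)}.$$

*Then $\sum_{i=1}^K1/\varphi(2i+2+\log_2K)\le9$ for every $K$. In particular, $\varphi(L)=O(L\log L)$ is impossible.*

## V. Examples

### A. One stage

For $H=1$, with gaps $g_a$ and variances $\sigma_a^2$,

$$\mathcal C(\epsilon)=\sum_a\frac{\sigma_a^2}{(g_a+\epsilon)^2}+\sum_a\frac B{g_a+\epsilon}.$$

At $\epsilon=\Delta$, the terms of the first sum agree with the OCBA ratios for the suboptimal actions to within a factor of four.

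### B. Many random outcomes

Every tree has $|k^0|\le A^H$. Using multiples of $k^0$ in (1) and (2), Lemma 2 below gives

$$\mathcal C(\epsilon)\le A^H\big(25B^2/\epsilon^2+B/\epsilon\big).$$

In an inventory problem such as that of [1], the number of possible demand values therefore affects the prefactor in (5) but not this bound on the exponent.

### C. One noisy leaf

Take a complete tree with deterministic transitions. One final action pays $\pm1$ with mean $\Delta\in(0,1/2]$, and all other rewards are zero. Then $\mathcal C(\Delta)$ has order $\Delta^{-2}+A^H/\Delta$. A bound based only on gaps has the larger order $A^H/\Delta^2$. An allocation based only on variances ignores the term $A^H/\Delta$, which is necessary by Theorem 2.

## VI. Conclusion and future research

A single tree policy attains the locally optimal error exponent, up to a nearly unavoidable logarithmic factor, without knowing the transitions, the variances or the reward support. It also provides the $(\epsilon,\delta)$ guarantee and the batched implementation sought in [1], although for a different algorithm from the one proposed there.

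We do not claim that the term $W\log(2A)$ is optimal, and Theorem 2 excludes problems dominated by rare transitions. The upper bound applies to any finite-horizon process after unrolling it into a tree, but a method that merges equal states may do better. Merged states, game trees and practical choices of the constants remain open.

## Appendix A. Convergence analysis

In Lemmas 2–4, $B$ may be any common upper bound on the ranges of the models involved.

**Lemma 2.** *Under any policy and from any state, the expected sum of $\sigma^2(z)$ along the remaining path is at most $25B^2$.*

*Proof.* The noises along the path are martingale differences, so the expected sum equals $\mathbb E(\sum_i\xi_i)^2$. From a start state $x$,

$$\sum_i\xi_i=\sum_iR_i-V(x)+\sum_ig_i.$$

The expected remaining sum of gaps from any state is at most $2B$. Hence

$$\mathbb E\Big(\sum_ig_i\Big)^2\le2\,\mathbb E\sum_ig_i\sum_{i'\ge i}g_{i'}\le8B^2.$$

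The $L^2$ norm of $\sum_i\xi_i$ is thus at most $2B+\sqrt8B\le5B$. ∎

We next define what it means for a second model $\hat M$ to be close to $M$. Let $\bar\xi(z)$ and $\bar\sigma(z)$ be the mean and standard deviation of $\xi$ under the law of $\hat M$ at $z$. The function $\xi$ itself is still defined from the true $V$ and $Q$.

A *comparison* consists of an ancestor-closed set $G$ of state-action nodes and numbers $d(z)\ge0$ such that, for $z\in G$,

$$\sum_y\Big(\sqrt{\hat P_z(y)}-\sqrt{P_z(y)}\Big)^2\le d(z),\qquad|\bar\sigma(z)-\sigma(z)|\le B\sqrt{d(z)}.\tag{7}$$

Let $\partial G$ be the set of state-action nodes outside $G$ whose strict state-action ancestors all lie in $G$. For a fixed policy $\pi$, write

$$\langle h\rangle=\sum_{z\in\pi\cap G}p(z)h(z),\qquad D_\pi=\langle d\rangle+\sum_{z\in\pi\cap\partial G}p(z),\qquad\beta_\pi=\langle|\bar\xi|\rangle.$$

We say that $\hat M$ is *$s$-close* if some comparison satisfies

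$$\beta_\pi+BD_\pi\le\eta(\Delta_\pi+s)\quad\text{for every }\pi,\qquad\eta=10^{-4}.$$

Closeness is preserved when $s$ increases.

An allocation $n$ is *$s$-adequate* if, for every $\pi$, we have $v_\pi(n)\le(\Delta_\pi+s)^2$ and $n\ge B/(\Delta_\pi+s)$ on $\pi$. There is an $s$-adequate allocation of size $\mathcal C(s)$. If $n$ is $s$-adequate, then $4n$ is $(s/2)$-adequate.

**Lemma 3.** *Fix a comparison and a policy, and write $D=D_\pi$. Let $f$ be a function on states that vanishes at terminal states and satisfies $|f|\le\Lambda$. Put $h(z)=f(x_z)-\hat P_zf$ and $\gamma=\langle|h|\rangle$. Then*

$$\langle\operatorname{Var}_{P_z}f\rangle\le4\Lambda\gamma+26\Lambda^2D,\qquad|f(x_0)-\langle h\rangle|\le4\sqrt{\Lambda\gamma D}+14\Lambda D.\tag{8}$$

*If $h\ge0$, then also*

$$|f(x_0)-\gamma|\le\gamma/2+22\Lambda D.\tag{9}$$

*Proof.* We have $\hat P-P=2\sqrt P(\sqrt{\hat P}-\sqrt P)+(\sqrt{\hat P}-\sqrt P)^2$. Apply this identity to $f-P_zf$, which is bounded by $2\Lambda$. By Cauchy–Schwarz and (7),

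$$|(\hat P_z-P_z)f|\le2\sqrt{d(z)\operatorname{Var}_{P_z}f}+2\Lambda d(z).$$

Set $X=\langle\operatorname{Var}_{P_z}f\rangle$ and $Z=\langle|(\hat P_z-P_z)f|\rangle$. A second use of Cauchy–Schwarz gives $Z\le2\sqrt{XD}+2\Lambda D$.

For any $\phi$ that vanishes at terminal states, telescoping along the path gives

$$\phi(x_0)=\langle\phi(x_z)-P_z\phi\rangle+\sum_{z\in\pi\cap\partial G}p(z)\phi(x_z).\tag{10}$$

Taking $\phi=f^2$ yields

$$X=\langle P_zf^2-f(x_z)^2\rangle+\langle f(x_z)^2-(P_zf)^2\rangle\le\Lambda^2D+2\Lambda(\gamma+Z).$$

Substitute the bound on $Z$ and use $4\Lambda\sqrt{XD}\le X/2+8\Lambda^2D$. This proves the first part of (8).

Taking $\phi=f$ gives $|f(x_0)-\langle h\rangle|\le Z+\Lambda D$. Together with the bounds on $Z$ and $X$, this proves the second part. Finally, (9) follows from $4\sqrt{\Lambda\gamma D}\le\gamma/2+8\Lambda D$. ∎

**Lemma 4.** *Let $\hat M$ be $s$-close. For a policy $\pi$, put $u=\Delta_\pi+s$.*

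*(a) $|\hat J_\pi-J_\pi|\le u/16$ and $|\hat\Delta_\pi-\Delta_\pi|\le u/8$.*

*(b) If $n\ge B/u$ on $\pi$, then $\hat v_\pi(n)\lesssim v_\pi(n)+u^2$ and $v_\pi(n)\lesssim\hat v_\pi(n)+u^2$.*

*(c) $\hat{\mathcal V}(s)+B\hat{\mathcal K}(s)\lesssim\mathcal V(s)+B\mathcal K(s)$.*

*Proof.* (a) Apply Lemma 3 to $f_1=\hat V^\pi-V$ with $\Lambda=2B$. Here $h=\bar\xi-g$ and $f_1(x_0)=\hat J_\pi-J_\pi-\Delta_\pi$. By (10) with $\phi=V-V^\pi$, we have $0\le\Delta_\pi-\langle g\rangle\le2BD_\pi$. So, for any comparison,

$$|\hat J_\pi-J_\pi-\langle\bar\xi\rangle|\le4\sqrt{2BD_\pi(\beta_\pi+\Delta_\pi)}+30BD_\pi.\tag{11}$$

Closeness now gives

$$|\hat J_\pi-J_\pi|\le\big(30\eta+4\sqrt{2\eta(1+\eta)}\big)u\le u/16.$$

Since this holds for all policies, $|\hat V(x_0)-V(x_0)|\le s/16$. The bound on the gaps follows.

(b) The same application of Lemma 3 gives $\langle\operatorname{Var}_{P_z}f_1\rangle\lesssim Bu$.

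Next take $f_2=\hat V-\hat V^\pi$, for which $\Lambda=2B$, $h=\hat g\ge0$ and $f_2(x_0)=\hat\Delta_\pi$. By (9) and part (a), $\langle\hat g\rangle\lesssim u$. Then (8) gives $\langle\operatorname{Var}_{P_z}f_2\rangle\lesssim Bu$. Hence $F=\hat V-V=f_1+f_2$ satisfies $\langle\operatorname{Var}_{P_z}F\rangle\lesssim Bu$.

The number $\hat\sigma(z)$ is the standard deviation of $\xi+F(Y)$ under $\hat M$. For $z\in G$, (7) and the triangle inequality in $L^2$ give

$$|\hat\sigma-\sigma|\le B\sqrt d+\sqrt{\hat P_z(F-P_zF)^2}\le5B\sqrt d+\sqrt{\operatorname{Var}_{P_z}F},$$

where we used $|F-P_zF|\le4B$. Thus $\langle(\hat\sigma-\sigma)^2\rangle\lesssim Bu$. Since $n\ge B/u$,

$$\langle(\hat\sigma-\sigma)^2/n\rangle\lesssim u^2.\tag{12}$$

Finally, on the states to which $\pi$ can lead, let $f_3$ be the expected remaining sum of $\hat\sigma^2/n$ under $\pi$ in $\hat M$. Set $f_3=0$ elsewhere. By Lemma 2, $0\le f_3\le25Bu$. Therefore (9) gives

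$$|\hat v_\pi(n)-\langle\hat\sigma^2/n\rangle|\le\tfrac12\langle\hat\sigma^2/n\rangle+u^2.$$

Lemma 2, applied in $M$ from the states of $\partial G$, gives

$$0\le v_\pi(n)-\langle\sigma^2/n\rangle\le25BuD_\pi\le u^2.$$

These two bounds and (12) prove (b).

(c) Take an $s$-adequate $n$ of size $\mathcal V(s)+B\mathcal K(s)$. By (a) and (b), $Cn$ is feasible for (1) in $\hat M$, and $Cn/B$ is feasible for (2) in $\hat M$. ∎

The next lemma is the only place where concentration is needed for Theorem 1. Besides the Bernstein and Chernoff inequalities, it uses a result of Agrawal [25]: the empirical law $\hat P$ of $m$ independent samples from a law $P$ on $k$ points satisfies

$$\mathbb E\exp\big(\tfrac m2\mathrm{KL}(\hat P\|P)\big)\le2^{k-1}.\tag{13}$$

**Lemma 5.** *There are absolute constants $c_1,C_1$ with the following property. Make $m$ rollouts following a positive allocation $w$, and let $t\ge C_1W\log(2A)$. With probability at least $1-e^{-c_1t}$, the empirical model is $s$-close for every $s$ such that $mw/|w|\ge C_1t\,n$ for some $s$-adequate $n$.*

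*Proof.* Let $\mu(z)$ be $m$ times the product of the action probabilities on the path to $z$, including that of $z$. Then $\mu\ge mw/|w|$, and the number $T(z)$ of visits to $z$ has mean $p(z)\mu(z)$.

If $T(z)\ge1$, let $d(z)$ be the least number that satisfies (7) and

$$|\bar\xi(z)|\le\sigma(z)\sqrt{d(z)}+Bd(z).\tag{14}$$

Otherwise put $d(z)=0$.

*One node.* Suppose $z$ has $k$ successors and is sampled a fixed number $T\ge1$ of times. Let $q$ be the empirical mean of $\xi^2$, and let $\tau>0$. Apply Bernstein's inequality to $\xi$ and to $\xi^2$, whose variance is at most $4B^2\sigma^2$. With probability at least $1-4e^{-T\tau}$,

$$|\bar\xi|\lesssim\sigma\sqrt\tau+B\tau,\qquad|q-\sigma^2|\lesssim B\sigma\sqrt\tau+B^2\tau.$$

The second bound implies $|\sqrt q-\sigma|\lesssim B\sqrt\tau$, as one sees by separating the cases $\sigma\ge B\sqrt\tau$ and $\sigma<B\sqrt\tau$. The first, together with $|\bar\xi|\le2B$, implies $|\bar\sigma-\sqrt q|\le|\bar\xi|\lesssim B\sqrt\tau$. The Hellinger sum in (7) is at most $\mathrm{KL}(\hat P_z\|P_z)$, which is controlled by (13). Together these tail bounds give

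$$\mathbb E e^{cTd(z)}\le e^{Ck}.$$

*One policy.* Generate the batch from independent lists, with a list of actions at each state and a list of outcomes at each state-action node. In a tree, $T(z)$ depends only on the lists at strict ancestors of $z$. Conditioning on the lists in order of depth therefore gives

$$\mathbb E\exp\Big(c\sum_{z\in\pi}T(z)d(z)\Big)\le e^{CW}.$$

There are at most $A^W$ policies. Except with probability $A^We^{CW-ct/4}$, every policy satisfies $\sum_{z\in\pi}T(z)d(z)\le t/4$.

*Undersampled nodes.* If $F$ is a set of nodes none of which is an ancestor of another, then $\sum_{z\in F}T(z)$ is binomial with mean $\sum_{z\in F}p(z)\mu(z)$. If this mean exceeds $t/2$, the sum falls below half of it with probability at most $e^{-t/16}$. At most $(2A)^W$ such sets are contained in a policy. We exclude all these events too. For large $C_1$, the total excluded probability is at most $e^{-c_1t}$.

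Let $G$ consist of the nodes $z$ with $p(z)>0$ such that $T(z')\ge p(z')\mu(z')/2$ for all $z'\preceq z$. Every node of $\partial G$ with $p(z)>0$ has $T(z)<p(z)\mu(z)/2$. On the remaining event, every policy therefore satisfies

$$\langle\mu d\rangle+\sum_{z\in\pi\cap\partial G}p(z)\mu(z)\le t.$$

Suppose $\mu\ge C_1tn$ with $n$ being $s$-adequate, and put $u=\Delta_\pi+s$. Then $BD_\pi\le u/C_1$. By (14) and Cauchy–Schwarz,

$$\beta_\pi\le\sqrt{v_\pi(\mu)\,t}+BD_\pi\le u/\sqrt{C_1}+u/C_1.$$

For large $C_1$, this proves $s$-closeness. ∎

**Proof of Theorem 1.** Say that batch $j$ *supports* scale $s$ if some $s$-adequate $n$ satisfies

$$n\le C_2\,\mathcal C(\epsilon)\,w_j/|w_j|.$$

Here $C_2$ is an absolute constant large enough for Steps 1 and 2 below.

Put $t=c_2N/(\ell\,\mathcal C(\epsilon))$, with $c_2$ small. If $t<C_1W\log(2A)$, the bound (5) is trivial for suitable constants. Assume the contrary. We have $\mathcal C(\epsilon)\ge B/\epsilon$, and $1/\omega_j\lesssim\ell$ for $j\le L+2$. For small $c_2$, it follows that $L+2\le\log_2N$ and

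$$m_j\ge C_1C_2t\,\mathcal C(\epsilon)\qquad\text{for all }j\le L+2.$$

Apply Lemma 5 to each of these batches, conditionally on the earlier ones. With probability at least $1-3Le^{-c_1t}$, each $\hat M_j$ is $s$-close at every scale that batch $j$ supports. We show that the returned action has gap less than $\epsilon$ on this event.

*Step 1: the first batch.* Let $\Delta_{\max}=\max_\pi\Delta_\pi$, and put

$$s^*=\Delta_{\max}+\epsilon/2,\qquad\bar s=\max(b,s^*).$$

Since $s^*k_{\epsilon/2}\ge1$ everywhere, $|k^0|\le s^*\mathcal K(\epsilon/2)$. For $s\ge\bar s$, the allocation $n_s=(B/s)k^0$ therefore has size at most $4\mathcal C(\epsilon)$. It is proportional to $w_0$ and is at least $B/s$ everywhere. So batch 0 supports $s$ provided that

$$v_\pi(n_s)\lesssim(\Delta_\pi+s)^2\quad\text{for all }\pi.\tag{15}$$

If $s\ge B$, then (15) follows from Lemma 2.

Now suppose that $s\ge\bar s$ and that $\hat M_0$ is $2s$-close. The empirical model has range $b\le\min(B,s)$, so Lemma 2 gives $\hat v_\pi(n_s)\le25b^2s/B\le25s^2$. Lemma 4(b) then yields (15), and hence $\hat M_0$ is $s$-close. Starting from a large dyadic multiple of $\bar s$ and halving repeatedly, we find that $\hat M_0$ is $\bar s$-close.

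If $s^*>8b$, then $\bar s=s^*$. Every empirical gap is at most $2b$, so Lemma 4(a) gives

$$\Delta_{\max}\le2b+(\Delta_{\max}+s^*)/8\le s^*/2.$$

Thus $\Delta_{\max}\le\epsilon/2$, and every answer is acceptable. Otherwise $s_0=8b\ge\bar s\ge\epsilon/2$, and $\hat M_0$ is $s_0$-close.

*Step 2: later batches.* Suppose $\hat M_{j-1}$ is $s$-close, where $s=s_{j-1}\ge\epsilon/2$. Let $k$ and $n$ be the allocations computed for batch $j$, and put $n'=n+2Bk$.

By Lemmas 1 and 4(c), $|n'|\lesssim\mathcal C(s)\lesssim\mathcal C(\epsilon)$. By Lemma 4(a), $n'\ge B/(\Delta_\pi+s)$ on each $\pi$. By Lemmas 1, 4(a) and 4(b), $v_\pi(n')\lesssim(\Delta_\pi+s)^2$. So a constant multiple of $n'$ is $(s/2)$-adequate.

Since $w_j/|w_j|\ge n'/(2|n'|)$, batch $j$ supports $s_j$. Hence $\hat M_j$ is $s_j$-close.

*Step 3: selection.* Let $j^*$ be the first index with $s_{j^*}<\epsilon/2$. Then $1\le j^*\le L+2$, and $\hat M_j$ is $s_j$-close for all $j\le j^*$. Minimizing the bounds of Lemma 4(a) over the policies that start with a given action $a$ gives

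$$|\hat g(x_0,a)-g(x_0,a)|\le(g(x_0,a)+s_j)/8.$$

An optimal action has $\hat g\le s_j/8$, so it survives through batch $j^*$. Every member of $S_{j^*}$ therefore has $\hat g\le9s_{j^*}/8$, and hence $g\le10s_{j^*}/7<\epsilon$. Later batches only remove actions, and they never remove all of them. ∎

**Proof of Corollary 1.** Give every nonterminal state its own copy of Algorithm 1 for its subtree, restarted with budgets $1,2,4,\dots$. Each copy recommends the output of its last completed run. After $m\ge1$ recorded rollouts, that run had budget at least $m/4$.

For each rollout, toss independent coins for the depths $i=0,\dots,H-1$, with success probabilities $1/(i+1)$. On a success at depth $i$, control passes to the copy at the current state, which follows its current allocation. Only the copy at the last successful depth records the rollout. This is reservoir sampling over depths.

Given that a rollout reaches $x$ at depth $i$, the copy at $x$ records it with probability

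$$\frac1{i+1}\prod_{k=i+1}^{H-1}\frac k{k+1}=\frac1H,$$

independently of the past and of the data it records. Among the first $n$ visits, at least $n/(2H)$ are recorded, except with probability $e^{-n/(8H)}$. Condition on this count and apply Theorem 1. ∎

## Appendix B. Allocation strategy

**Proof of Lemma 1.** The function $e$ is nondecreasing along paths and is unchanged by an optimal action. By dynamic programming, (4) is therefore equivalent to

$$v_\pi(n)\le u^2+u\Delta_\pi\quad\text{for every grid value }u\text{ and every }\pi\subseteq\{z:e(z)\le u\}.\tag{16}$$

Given $\pi$, take the least grid value $u\ge\Delta_\pi$. Then $e\le u$ on $\pi$, and $u\le2(\Delta_\pi+s)$. So (16) gives $v_\pi(n)\le8(\Delta_\pi+s)^2$.

For the size bound, let $n^*$ solve (1). We show that $9n^*$ satisfies (16), using a form of the tour-splitting argument of [26]. Fix $u$ and $\pi$ as in (16), and give each node the weight $p(z)g(z)$. List the maximal paths of $\pi$ in depth-first order. Each has weight at most $u$.

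Let $t_i$ be the weight of the union of the first $i$ paths. Group the paths by the value of $\lfloor t_i/u\rfloor$. There are at most $1+\Delta_\pi/u$ groups, each consisting of consecutive paths.

The paths through any given node are consecutive. So every node used by a group either lies on its first path or appears for the first time on one of its later paths. The union of a group therefore has weight at most $2u$.

Extend each such union to a policy by taking optimal actions elsewhere. These policies have gap at most $2u$, and together they cover $\pi$. Hence

$$v_\pi(n^*)\le(1+\Delta_\pi/u)(2u+s)^2\le9(u^2+u\Delta_\pi).\qquad∎$$

## Appendix C. Performance bound analysis

We use two standard facts [27, Chs. 14–15]. For an adaptive procedure, the divergence between its laws under two models is $\mathrm{KL}=\sum_z\mathbb E[T(z)]\,\mathrm{KL}_z$, where $\mathrm{KL}_z$ is the divergence at node $z$ and the expectation is under the first model. Also, the Bretagnolle–Huber inequality states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $E$.

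**Proof of Theorem 2.** Write $\mathcal C=\mathcal C(\Delta)$, and set $\Gamma=10^5$ and $C_0=16\Gamma$. Unprimed quantities refer to $M$.

*The base model.* Programs (1) and (2) split into separate programs for the root actions. Let $S$ be either the best root action alone or the set of all the others, chosen so that its contribution satisfies $\mathcal V_S+B\mathcal K_S\ge\mathcal C/2$.

In the first case, obtain $M_0$ from $M$ by adding $2\Delta$ to the reward of a second-best root action. In the second case, let $M_0=M$. Either way, $M_0$ agrees with $M$ on the subtrees of $S$. It has a unique best action $a_0\notin S$, with gap $\Delta$ and value at most $V(x_0)+\Delta$.

Run the procedure on $M_0$, and define

$$n(z)=\frac{\mathcal C}{8N}\,\frac{\mathbb E_{M_0}T(z)}{p(z)},$$

with $n(z)=0$ if $p(z)=0$. This is an allocation of size at most $\mathcal C/8$. We construct an alternative $M_1$ in one of two ways.

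*Case 1: some node $z$ in the subtrees of $S$ is not rare and has $n(z)<\Gamma B/u$, where $u=e(z)+\Delta$.*

At $z$, add an independent bonus $32B$ with probability $q=u/(8Bp(z))\le1/2$. A policy $\pi\ni z$ with $\Delta_\pi=e(z)$ gains exactly $4u$. The new law at $z$ is at least $1-q$ times the old one, so $\mathrm{KL}_z\le2q$. Therefore

$$\mathrm{KL}\le\frac{8N}{\mathcal C}\,p(z)n(z)\,2q\le\frac{2\Gamma N}{\mathcal C}.$$

With range bound $33B$, condition (7) holds with $d(z)=q$ and $d=0$ elsewhere. Taking $G$ to be all nodes, every policy through $z$ has $\beta+33BD\le9u$.

*Case 2: there is no such node.*

Let $r$ attain $\mathcal R$, and put $n'=n+\Gamma r$. Then $|n'|<\mathcal C/4$, and $n'(z)\ge\Gamma B/(e(z)+\Delta)$ throughout the subtrees of $S$. It follows that $B\mathcal K_S<\mathcal C/4$, and so $\mathcal V_S>|n'|$. Some policy $\pi$ starting in $S$ must therefore satisfy

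$$v:=v_\pi(n')>u^2,\qquad u=\Delta_\pi+\Delta.$$

At each $z\in\pi$, multiply the law of $(R,Y)$ by the density

$$1+\lambda(z)\xi,\qquad\lambda(z)=\frac{4u}{v\,n'(z)}\le\frac4{\Gamma B}.$$

This density lies in $[1/2,3/2]$. Hence $\mathrm{KL}_z\le\lambda^2\sigma^2$, and

$$\mathrm{KL}\le\frac{8N}{\mathcal C}\sum_{z\in\pi}p\,n'\lambda^2\sigma^2=\frac{8N}{\mathcal C}\cdot\frac{16u^2}v\le\frac{128N}{\mathcal C}.$$

Under the new law, $\bar\xi=\lambda\sigma^2$, and the second moment of $\xi$ changes by at most $2B\lambda\sigma^2$. So $|\bar\sigma-\sigma|\le3B\lambda\sigma$. The Hellinger sum in (7) is at most the chi-squared divergence $\lambda^2\sigma^2$. Thus (7) holds with $d=9\lambda^2\sigma^2$.

Taking $G$ to be all nodes, we obtain

$$\langle\bar\xi\rangle=\beta_\pi=4u,\qquad BD_\pi\le144u/\Gamma.$$

The tilt leaves the range of this subtree unchanged, so (11) shows that $\pi$ gains at least $3u$. Any other policy with the same root action has no larger $\beta$ or $D$. Each such policy therefore has $\beta+33BD\le9u$.

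*Conclusion.* In both cases, the value of $\pi$ in $M_1$ is at least

$$V(x_0)-\Delta_\pi+3u=V(x_0)+\Delta+2u.$$

Its root action, which differs from $a_0$, is uniquely best, with gap $\Delta'\ge2u$. By the Bretagnolle–Huber inequality for the event $\hat a\ne a_0$, the error probability is at least $\frac14e^{-CN/\mathcal C}$ on one of $M_0$ and $M_1$. Call that model $M'$.

Properties 1 and 2 hold by construction. The shift of a root reward contributes $\beta=2\Delta$ and $D=0$ to the policies it affects. Together with the bounds above, this shows that $M'$ is $C\Delta'$-close to $M$, with range bound $33B$. Lemma 4(a) gives the bound on policy values. Lemma 4(c) and the scaling of $\mathcal C$ give

$$\mathcal C_{M'}(\Delta')\lesssim\mathcal C_{M'}(C\Delta')\lesssim\mathcal C(C\Delta')\le\mathcal C(\Delta).\qquad∎$$

**Proof of Theorem 3.** In the model $M_0$, action $0$ always pays zero. For $1\le i\le K$, action $i$ pays $\pm2^{-i}$ with mean $-\Delta_i$, where $\Delta_i=4^{-i}/K$. Obtain $M_i$ by changing the mean of action $i$ to $+\Delta_i$.

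In $M_i$ the range is $1/2$ and the root gap is $\Delta_i$. Thus $L_i:=\log_2(8B/\Delta_i)=2i+2+\log_2K$. By Section V-A, the complexity of $M_i$ satisfies

$$\mathcal C_i\le\sum_{j\le i}\frac{4^{-j}}{\Delta_j^2}+\sum_{j>i}\frac{4^{-j}}{\Delta_i^2}+\frac{K+1}{2\Delta_i}\le3K^24^i.$$

With $\theta=2^{-i}/K\le1/2$, the divergence between the two laws of action $i$ is

$$\theta\log\frac{1+\theta}{1-\theta}\le3\theta^2\le\frac9{\mathcal C_i}.$$

Pass to a subsequence of budgets along which $\mathbb E_{M_0}T(i)/N$ converges to some $\alpha_i$ for each $i$. Then $\sum_i\alpha_i\le1$. Data processing gives

$$\frac{9\,\mathbb E_{M_0}T(i)}{\mathcal C_i}\ge\mathbb P_{M_0}(\hat a=0)\log\frac1{\mathbb P_{M_i}(\hat a=0)}-\log2.$$

By hypothesis, $\mathbb P_{M_0}(\hat a=0)\to1$. Selecting action $0$ is an error under $M_i$, so the exponent on $M_i$ is at most $9\alpha_i/\mathcal C_i$. Hence $1/\varphi(L_i)\le9\alpha_i$, and summing over $i$ proves the inequality.

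If $\varphi(L)=O(L\log L)$, the sum is at least a constant multiple of $\log\log K-\log\log\log K$ for large $K$. This is unbounded, which is a contradiction. ∎
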